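# Gap-Dependent Regret Bounds without the Markov Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap-dependent regret bounds for tabular reinforcement learning are stated in terms of the table of sub-optimality gaps, but their proofs need a fixed Markov decision process (MDP) with an observed state. We show that the table alone suffices for logarithmic regret. In our model an adaptive adversary chooses a new MDP, of any size, for every episode. The agent sees one of $S$ labels at each step and the total reward at the end. The only assumption is that the label and the action determine the gap. We give an algorithm whose regret has $\log K$ coefficient $\widetilde O(H^4SA/\Delta_{\min})$, which is optimal up to horizon and logarithmic factors even for ordinary tabular MDPs. When few gaps are small, the coefficient has no $S/\Delta_{\min}$ term, as in the bound of Xu, Ma and Du (2021). We then show that two guarantees are lost with the Markov property. Regret can exceed the sum of the inverse gaps by a factor $S^{\Omega(1)}$, even with unique optimal actions and a polylogarithmic horizon. Also, no polynomial-time algorithm has polynomially bounded sublinear regret unless $\mathrm{NP}=\mathrm{RP}$.

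## 1 Introduction

The sub-optimality gap $\Delta(s,a)=V^*(s)-Q^*(s,a)$ is the price of taking action $a$ at state $s$. When the positive gaps are bounded away from zero, regret can grow logarithmically in the number of episodes $K$. Simchowitz and Jamieson (2019) proved such a bound for optimistic algorithms, and showed that these algorithms must pay a term of order $S/\Delta_{\min}$. Xu, Ma and Du (2021) removed that term with their Adaptive Multi-step Bootstrap (AMB) algorithm, whose regret is

$$\widetilde O\Bigg(\Bigg(\sum_{\Delta(s,a)>0}\frac1{\Delta(s,a)}+\frac{|Z_{\rm mul}|}{\Delta_{\min}}+SA\Bigg)\mathrm{poly}(H)\log K\Bigg).\tag{1.1}$$

Here $Z_{\rm mul}$ is the set of tied optimal state-action pairs.

Apart from the size of the problem, (1.1) mentions only the gap table. The algorithm needs much more, since it estimates the value of each state. Those values must be well defined and must not change between episodes. This fails if, for example, a hidden process shifts the rewards, although such a process leaves every gap unchanged.

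For bandits, the extra assumptions are known to be unnecessary. If the differences between arms are fixed, an adversary can move the baseline freely and regret stays logarithmic (Wei and Luo, 2018; Zimmert and Seldin, 2021). We ask the corresponding question for reinforcement learning (RL).

> **Which gap-dependent guarantees remain possible if the gap table is the only thing that is fixed?**

In our model the transitions are unrestricted. They may depend on hidden states, and an adversary may replace them after every episode. The agent sees only a *label* $s$ of the current state, and every state with label $s$ has the gaps $\Delta(s,\cdot)$. Regret is measured against the optimal policy of each episode's own MDP.

### 1.1 Our Contributions

**An algorithm that needs only the gaps.** For $g>0$, define the set of near-tied pairs

$$Z_g=\{(s,a):\ \Delta(s,a)<g\ \text{ and }\ \Delta(s,a')<g\text{ for some }a'\ne a\}.$$

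For $g=\Delta_{\min}$ this is $Z_{\rm mul}$. Our algorithm, Dueling Multi-step Rollouts (DMR), knows only $S,A,H$ and $K$.

**Theorem 1.1.** *Suppose labels determine gaps (Assumption 3.1), and let $\iota=\log K+S^2A$. The expected regret of DMR satisfies all three of the following bounds:*

1. $\widetilde O\big(H^4SA\,\iota/\Delta_{\min}\big)$;
2. $\displaystyle\widetilde O\bigg(\bigg(\frac{H^4|Z_g|}{\Delta_{\min}}+\frac{H^5SA\sqrt{1+|Z_g|}}{g}\bigg)\iota\bigg)$, *for every* $g\in[\Delta_{\min},H]$;
3. $\widetilde O\big(\sqrt{H^5SA\,\iota K}\big)$.

*In the first two bounds, $\widetilde O$ hides powers of $\log(SAH/\Delta_{\min})$ and nothing that depends on $K$. In the third it hides powers of $\log(SAHK)$.*

Tabular MDPs are a special case, and Xu et al. (2021) construct tabular MDPs that require regret $\Omega(SA\log K/\Delta_{\min})$. So the worst-case coefficient of $\log K$ is unchanged, up to horizon and logarithmic factors, when the Markov property, stationarity and per-step reward feedback are all removed.

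The second bound shows that the main phenomenon of AMB also survives. The hard instance of Simchowitz and Jamieson (2019) is covered by the following consequence.

**Corollary 1.2.** *If $|Z_g|=O(1)$ for some constant $g>0$, the coefficient of $\log K$ is $\widetilde O(H^4/\Delta_{\min}+H^5SA)$.*

Appendix B extends the method to gaps that are linear in known features, again with no assumption on transitions or values.

**Two lower bounds.** The second bound contains the product $\sqrt{|Z_g|}\cdot SA/g$, in which small and large gaps interact. Nothing like it appears in (1.1). Some such interaction is unavoidable.

**Theorem 1.3 (informal).** *There are instances with unique optimal actions and $H=O(\log^2S)$ on which every consistent algorithm has regret at least $S^{c}\sum_{\Delta(s,a)>0}\log K/\Delta(s,a)$. Here $c>0$ is an absolute constant.*

DMR solves a nonconvex problem and is not computationally efficient. This is also unavoidable.

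**Theorem 1.4.** *Unless $\mathrm{NP}=\mathrm{RP}$, for no $\alpha>0$ is there an algorithm that, under Assumption 3.1, runs in time $\mathrm{poly}(S,A,H,1/\Delta_{\min},K)$ and has regret $\mathrm{poly}(S,A,H,1/\Delta_{\min})K^{1-\alpha}$. This holds even for $A=2$.*

Both lower bounds use a single MDP that does not change between episodes.

### 1.2 Main Challenges and Technique Overview

#### 1.2.1 Why Bootstrapping Fails

AMB uses Monte Carlo through states whose optimal action is known, and then bootstraps from a value estimate. In our model a label has no value to bootstrap from. One could instead add the estimated gaps of later actions to the observed return. But the error at one level is then bounded only by the sum of all later errors, which allows exponential growth in $H$. Optimism about the initial value is not available either, since the adversary can change that value.

#### 1.2.2 Gap-dependent Upper Bound

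**Duels.** We keep a set of plausible gap tables. At each label we pick two tables that disagree as much as possible there, which adapts the maximal confidence interval rule of AMB. A coin then selects which of their greedy policies finishes the episode. Each table predicts that its own policy loses nothing. Their disagreements along the rollout therefore all have the same sign and cannot cancel, whatever the transitions are. The coin removes the unknown value of the hidden state.

**Rare switching.** A duel can lead to labels that other policies never visit. We let a new duel take over at each step with probability $1/H$. Every visit to a label, however it came about, then yields an uninterrupted duel with probability at least $1/(eH)$.

**One potential for all levels.** Each duel gives a linear measurement of the gap table. A determinant argument bounds their number without any recursion over levels. For the second bound we repeat this argument on the coordinates $Z_g$ and treat the other coordinates as a perturbation. It tolerates perturbations of relative size about $|Z_g|^{-1/2}$, which is where the product term comes from.

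#### 1.2.3 Gap-dependent Lower Bounds

Both constructions repeatedly ask the agent to guess a secret word. Each wrong symbol has a gap, but the loss is passed on to later rounds and does not show in the reward. A *merge step* discards old information, which keeps the number of labels small. In the statistical lower bound, a tiny remainder is concealed by a large and rarely visited part of the MDP with large gaps. In the computational lower bound, the secret is a satisfying assignment of a formula.

## 2 Related Work

Gap-dependent bounds for tabular MDPs have been sharpened by Dann et al. (2021) and Chen et al. (2025). Zhang, Zheng and Xue (2025) identified two flaws in AMB and gave a corrected version. Our proofs do not use the analysis of AMB. All of these works assume a fixed MDP with observed states.

Our assumption lies between $Q^*$-irrelevance and $\pi^*$-irrelevance in the hierarchy of Li, Walsh and Littman (2006). Under the former, optimistic Q-learning is efficient (Dong, Van Roy and Zhou, 2019). For policy realizability with a gap, Mou, Wen and Chen (2020) give polynomial bounds using a simulator.

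The closest positive result is the polynomial PAC bound of Du et al. (2021) when both $Q^*$ and $V^*$ are linear. Like them, we restrict attention to hypotheses with maximal advantage zero. Their argument uses optimism about the initial value of one fixed MDP. We assume linearity only of $V^*-Q^*$, allow the MDP to change, and obtain gap-dependent regret.

Modelling only the gaps goes back to Murphy (2003) and Robins (2004), and our measurements are a form of their estimating equations. Removing an adversarial baseline by randomization is the idea behind semiparametric bandits (Greenewald et al., 2017; Krishnamurthy, Wu and Syrgkanis, 2018), which have $H=1$.

For $H>1$, Jin, Huang and Luo (2021) allow changing losses under a gap condition, but keep the transitions fixed. Jin et al. (2023) allow changing transitions and pay for their total deviation from a fixed kernel. Without further assumptions, adversarial transitions force regret exponential in $H$ (Tian et al., 2021).

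Our lower bounds borrow repeated guessing rounds from Weisz, Szepesvári and György (2022), and random early termination from Wang, Wang and Kakade (2021). The use of gap-3SAT to shrink the stakes of a round is due to Kane et al. (2023), who prove computational hardness for linear value functions. Their features depend on the whole current assignment. Our labels take only polynomially many values, which is why we need the merge step.

## 3 Preliminary

There are $S$ labels and $A\ge2$ actions. We write $d=SA$.

Before episode $k$, an adversary chooses a finite layered MDP $M_k$ with horizon $H$ and rewards in $[0,1]$. It also chooses a map $\phi_k$ from states to labels. These choices may depend on the entire past, but not on the agent's randomness in episode $k$. At level $h$ the state is $x_{k,h}$, and the agent sees $s_{k,h}=\phi_k(x_{k,h})$ and plays $a_{k,h}$. At the end it sees the total reward $G_k$. A label may occur at several levels.

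Let $V_k^*$ and $Q_k^*$ be the optimal value functions of $M_k$, and let

$$\mathcal F=\Big\{f\in[0,H]^{S\times A}:\ \min_af(s,a)=0\text{ for every }s\Big\}.$$

**Assumption 3.1 (Labels determine gaps).** *There is an unknown $\Delta\in\mathcal F$ such that $V_k^*(x)-Q_k^*(x,a)=\Delta(\phi_k(x),a)$ for all $k,x,a$.*

Tabular MDPs and $Q^*$-irrelevant aggregations satisfy the assumption. It is preserved by adding rewards from a hidden process that the actions do not affect, and by shaping rewards with a hidden potential. It does not restrict transitions: if $\Delta\le1$, the rewards $1-\Delta(\phi_k(x),a)$ satisfy it under every transition kernel.

Let $\Delta_{\min}$ be the smallest positive entry of $\Delta$. The expected regret is

$$\mathrm{Regret}_K=\mathbb E\sum_{k=1}^K\big(V_k^*(x_{k,1})-G_k\big)=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\Delta(s_{k,h},a_{k,h}).$$

A map $\pi$ from labels to actions is *greedy* for $f\in\mathcal F$ if $f(s,\pi(s))=0$ for all $s$. We write $\mathbf e_{s,a}$ for the coordinate vectors of $\mathbb R^d$, and $\mathrm{clip}[x|y]=x\,\mathbb I[x\ge y]$.

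## 4 Algorithm and Analysis Sketch

For each *scale* $j\ge1$, set

$$\gamma_j=H2^{-j},\qquad L_j=42\ln\big(1+42\cdot4^jdH^2\big),$$

$$m_j=\bigg\lceil\frac{16H^3}{\gamma_j^2}\Big(2\ln(2^jK)+4SdL_j\ln(1+Sd)\Big)\bigg\rceil,\qquad \nu_j=\frac{m_j}{Sd}.$$

The algorithm keeps a compact version space $\mathcal V\subseteq\mathcal F$. An action $a$ is *admissible* at $s$ if $f(s,a)=0$ for some $f\in\mathcal V$.

**Opening a duel.** At a label $s$, compute and store the *width*

$$w(s)=\max\{f(s,a):\ f\in\mathcal V,\ a\text{ admissible at }s\}.$$

If $w(s)=0$, no duel is opened. Otherwise choose $f^+,f^-\in\mathcal V$ and $a^+$ with $f^+(s,a^+)=0$ and $f^-(s,a^+)=w(s)$. Choose policies $\pi^\pm$ greedy for $f^\pm$, with $\pi^+(s)=a^+$, and put $a^-=\pi^-(s)$. The scale of the duel is the $j$ with $\gamma_j<w(s)\le2\gamma_j$. All of these objects stay fixed until the duel is closed.

**The version space.** A duel $t$ collects samples $(y,z)\in\mathbb R\times\mathbb R^d$. Let $n_t$ be their number and $(\mathsf y_t,\mathsf z_t)$ their sum. Then

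$$\mathcal V=\bigg\{f\in\mathcal F:\ \sum_{\text{closed }t\text{ of scale }j}\frac{(\mathsf y_t+\langle \mathsf z_t,f\rangle)^2}{n_t+\nu_j}\le\frac{\gamma_j^2m_j}{8}\ \text{ for all }j\bigg\}.\tag{4.1}$$

**Algorithm 1: Dueling Multi-step Rollouts.** In each episode:

1. Try to open a duel at every label that has none.
2. Mark each level independently with probability $1/H$.
3. Start with a policy that is greedy for some $f\in\mathcal V$. At each marked level whose label has an open duel, toss a fair coin $\xi\in\{\pm1\}$ and switch to that duel's policy $\pi^\xi$.
4. Let $h$ be the last marked level, if there is one. If $s_h$ has an open duel, give it the following sample, where $\xi$ is the coin of level $h$:
$$y=\xi G,\qquad z=\tfrac12\big(\mathbf e_{s_h,a^+}-\mathbf e_{s_h,a^-}\big)+\xi\sum_{i>h}\mathbf e_{s_i,a_i}.$$
5. If the open duels of some scale $j$ hold $m_j$ samples in total, close them and update $\mathcal V$.
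6. If this made some action inadmissible, close all open duels and update $\mathcal V$ again.

If $\mathcal V$ becomes empty, the algorithm stops dueling and acts arbitrarily.

**Technical nuances.** The version space only shrinks, so a stored width is always at least the width that would be computed now. By step 6, every action played while $\mathcal V\neq\emptyset$ is currently admissible. Step 6 fires at most $d$ times.

### 4.1 Proof Outline

The proofs are in Appendix A. The first lemma says that every sample separates the two tables of its duel and is unbiased for the true table.

**Lemma 4.1 (One Sample).** *Let $(y,z)$ be a sample of a duel at $s$ with width $w$, and let $u=f^--f^+$.*

*(a) We have $\|z\|_1\le H$. Also $\langle Pz,u\rangle\ge w/2$ for every coordinate projection $P$ that keeps $(s,a^+)$ and $(s,a^-)$.*

*(b) Given the marks and everything before the sample's coin toss, $y+\langle z,\Delta\rangle$ is centered and sub-Gaussian with variance proxy $2H^3$.*

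A *$j$-epoch* is a maximal run of episodes that is not interrupted by step 5 for scale $j$ or by step 6. It contains at most $S$ duels of scale $j$, and they hold at most $m_j$ samples.

**Lemma 4.2 (Number of Epochs).** *On every run there are at most $4dL_j$ $j$-epochs. Hence scale $j$ has at most $4SdL_j$ duels and at most $4dL_jm_j$ samples.*

**Lemma 4.3 (Valid Version Space).** *With probability at least $1-1/K$, we have $\Delta\in\mathcal V$ at all times.*

Call an episode *valid* if $\Delta\in\mathcal V$ when it starts. Let $w_k$ denote the stored widths in episode $k$.

**Lemma 4.4 (Bounding Regret by Sampled Widths).** *In a valid episode, $\Delta(s_{k,h},a_{k,h})\le w_k(s_{k,h})$. Moreover, for every function $\chi\ge0$ with $\chi(0)=0$,*

$$\mathbb E\sum_{k\text{ valid}}\sum_h\chi\big(w_k(s_{k,h})\big)\le eH\cdot\mathbb E\sum_{\text{samples from valid episodes}}\chi(\text{width of the sample's duel}).$$

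These lemmas give the first and third bounds of Theorem 1.1. For the second, fix $g$ and call a duel *narrow* if its width is less than $g$. Put

$$W_k=\sum_h\mathrm{clip}\big[w_k(s_{k,h})\,\big|\,g\big].$$

Let $W^{(j)}$ be the sum of $W_k$ over the valid episodes that give a sample to a duel of scale $j$.

**Proposition 4.5 (Narrow Duels).** *The number of samples that valid episodes give to narrow duels of scale $j$ is at most*

$$6|Z_g|L_jm_j+\frac{\sqrt{|Z_g|L_j}}{\gamma_j}\,W^{(j)}.$$

## 5 Lower Bound

An algorithm is *consistent* if, on every fixed labelled MDP satisfying Assumption 3.1, its regret is $o(K^\alpha)$ for all $\alpha>0$. The algorithm may know $K$. The formal version of Theorem 1.3 is as follows.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for arbitrarily large $S$, with $A=32$ and $H=O(\log^2S)$. For every $0<g\le1/(8H)$ there is a labelled MDP $M_0$, satisfying Assumption 3.1 and having unique optimal actions, on which every consistent algorithm has*

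$$\liminf_{K\to\infty}\frac{\mathrm{Regret}_K}{\ln K}\ \ge\ S^c\bigg(\frac{|Z_g|}{\Delta_{\min}}+\frac{SA}g\bigg)\ \ge\ S^c\sum_{\Delta(s,a)>0}\frac1{\Delta(s,a)}.$$

Take $g=S^{-\ln S}$. Then (1.1) fails even if an arbitrary $\mathrm{poly}(S,A,H)\log K$ term is added. Likewise, the square root in Theorem 1.1 cannot be replaced by an arbitrarily small power.

**Tests.** Let $\Sigma=\{0,\dots,31\}$ be the action set. Let $q$ be a large multiple of $8$, and let $n=C_0q$ for a large absolute constant $C_0$. For $a,u\in\Sigma^n$, let $r(a,u)$ be the fraction of positions where they agree.

A *test* is either the constant function $1$ or a function of the form

$$Z(u)=\mathbb I\big[\#\{i\in I:u_i=b_i\}\ge t\big],\qquad |I|=q,\quad b\in\Sigma^I,\quad 1\le t\le q/8.$$

There are at most $1+q(32eC_0)^q$ tests. We fix $C_0$ so that this is at most $e^{n/10^4}$.

For a word $a$, draw a test $Z_a$ by choosing $I$ and $t$ uniformly and taking $b=a|_I$. Let $B$ be the number of agreements of $a$ and $u$ on $I$. Averaging over $t$ gives $\min(B,q/8)/(q/8)$, so

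$$r(a,u)=\tfrac18\,\mathbb E Z_a(u)+\mathrm{ex}(a,u),\qquad \mathrm{ex}(a,u):=\mathbb E\big(B/q-\tfrac18\big)_+.\tag{5.1}$$

If $r(a,u)\le1/16$, Hoeffding's inequality for sampling without replacement gives $\mathrm{ex}(a,u)\le\eta:=e^{-q/128}$.

**Transitions.** The state is the whole history, and $H=n^2+4n+2$. The labels and transitions are as follows. The parameter $p$ is set below.

- **Door.** The episode starts here. Action $0$ leads to an absorbing sink. Any other action starts phase $1$ with the test $Y\equiv1$.
- **Guess.** A phase with test $Y$ begins with $n$ steps labelled $(Y,i)$, at which the agent plays a word $a$. With probability $1/4$ it then moves to the merge label $(Y,Z_a)$. With probability $p$ it enters the maze with tag $(Y,a)$. Otherwise it moves to the sink.
- **Merge.** At label $(Y,Z)$, action $0$ leads to the sink. Any other action selects $Y$ or $Z$, each with probability $1/2$, and starts the next phase with that test. After the $n$-th phase the selection is still made, but the agent moves to the sink.
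- **Maze.** The agent plays a word $u'\in\Sigma^n$, and the label records the tag and the symbols so far. It then continues with probability $(|u'|+F(u'))/(n+1)$, and otherwise moves to the sink. Here $|u'|$ counts nonzero symbols, and
$$F(u')=Y(u')\,\mathrm{ex}(a,u')\,\mathbb I[r(a,u')\le1/16]\,/\,\eta\in[0,1].$$
If it continues, it plays a word $\ell'\in\Sigma^{2n}$ and then moves to the sink. During these steps the label records $u'$ and the symbols so far, but not the tag.

Let $D$ be the number of label-action pairs at door, guess and merge labels. For large $n$ we have $D\le e^{n/2048}$. Set

$$N=32^{3n},\qquad \zeta=gD/N,\qquad \varepsilon=\zeta e^{n/1024},\qquad p=2\varepsilon\eta/g.$$

Then $\zeta<\varepsilon<g$, $p\le3/4$ and $N/32\le S\le3N$.

**Rewards.** Every nonzero action incurs a *fee*. The fee is $\varepsilon$ at the door and at merge labels, $\zeta$ at guess labels, and $g$ elsewhere. The only reward is a Bernoulli variable at the last step. Its mean is $1/2$, minus all fees, plus all *bonuses*.

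The base instance $M_0$ has no bonuses. For $\theta=(u,\ell)\in\Sigma^n\times\Sigma^{2n}$, the instance $M_\theta$ has four:

1. At $(Y,i)$, the fee is refunded if $Y(u)=1$ and the action is $u_i$.
2. A guess $a$ with $r(a,u)>1/16$ earns $2\varepsilon Y(u)\,\mathrm{ex}(a,u)$.
3. Selecting the test $Y$ after the $n$-th phase earns $2\varepsilon Y(u)$.
4. Completing the maze with $(u',\ell')=\theta$ earns $(n+1+|\ell|)g$.

All reward means lie in $[1/4,3/4]$. Appendix C shows that every $M_\theta$ satisfies Assumption 3.1 and is hard to distinguish from $M_0$. Appendix D reuses the guess and merge steps to prove Theorem 1.4.

## 6 Conclusion

A fixed gap table suffices for logarithmic regret, even when the dynamics are hidden and change adversarially. It also suffices to remove $S/\Delta_{\min}$ from the coefficient of $\log K$ when few gaps are small. It does not suffice for the sum of inverse gaps or, unless $\mathrm{NP}=\mathrm{RP}$, for efficient computation.

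Several quantitative questions remain. The correct exponent of $|Z_g|$ in the product term lies between a small constant and $1/2$. The term $S^2A$ in $\iota$ does not grow with $K$, but it is still divided by $\Delta_{\min}$. We have not optimized the powers of $H$, and we have not treated labels that determine the gaps only approximately.

## Appendix A. Missing Proofs in Section 4.1

We use the determinant potential and the method of mixtures, both standard for linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011). We need the potential in the following form.

**Lemma A.1.** *Let $v_t,u_t\in\mathbb R^D$ and $x_t>0$. Divide the indices into consecutive groups, each with $\sum x_t\le1$. Suppose that for every $t$,*

$$\|v_t\|_2^2\le bx_t,\qquad\|u_t\|_2\le R,\qquad\langle v_t,u_t\rangle\ge\tfrac12\sqrt{x_t},\qquad\sum_{t'\text{ in earlier groups}}\langle v_{t'},u_t\rangle^2\le4.$$

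*Then $\sum_tx_t\le42D\ln(1+42bR^2)$.*

*Proof.* Fix a group, and let $\Lambda=R^{-2}I+\sum v_{t'}v_{t'}^\top$, with the sum over earlier groups. For $t$ in the group, $u_t^\top\Lambda u_t\le5$. Cauchy–Schwarz then gives $v_t^\top\Lambda^{-1}v_t\ge x_t/20$.

For positive semidefinite $M$ we have $\det(I+M)\ge1+\operatorname{tr}M$. So a group of total weight $x\le1$ multiplies $\det\Lambda$ by at least $1+x/20\ge e^{x/21}$.

Put $X=\sum_tx_t/D$. Bounding the final determinant through its trace gives

$$X\le21\ln(1+XbR^2)\le21\ln(1+42bR^2)+X/2.$$

The last step uses $1+XbR^2\le(1+42bR^2)(1+X/42)$. ∎

### A.1 Proof of Lemma 4.1

Let $h$ be the last marked level.

(a) We have $\|z\|_1\le1+(H-h)\le H$. The first term of $z$ contributes

$$\tfrac12\big(u(s,a^+)-u(s,a^-)\big)=\tfrac12\big(w+f^+(s,a^-)\big)\ge w/2.$$

After level $h$ the agent follows $\pi^\xi$, so $f^\xi(s_i,a_i)=0$. Thus each later term contributes $\xi u(s_i,a_i)=f^{-\xi}(s_i,a_i)\ge0$. A projection only deletes some of these nonnegative terms.

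(b) Let $\beta=\frac12(\Delta(s,a^+)+\Delta(s,a^-))$. Let $r_i$ be the reward at level $i$, and let $\delta_i=r_i+V_k^*(x_{i+1})-Q_k^*(x_i,a_i)$. Telescoping gives

$$y+\langle z,\Delta\rangle=\xi\Big(G+\sum_{i\ge h}\Delta(s_i,a_i)-\beta\Big)=\xi\Big(\sum_{i<h}r_i+V_k^*(x_h)-\beta\Big)+\xi\sum_{i\ge h}\delta_i.$$

The last bracket is fixed before the coin toss and lies in $[-H,H]$. Given $\xi$, the $\delta_i$ are martingale differences, each confined to an interval of length $H$. By Hoeffding's lemma, the variance proxy is at most $H^2+H^3/4\le2H^3$. ∎

### A.2 Proof of Lemma 4.2

Fix $j$. Call a duel of scale $j$ *long* if $n_t\ge\nu_j$, and *short* otherwise. For a closed long duel define

$$v_t=\frac{\mathsf z_t}{\gamma_j\sqrt{n_tm_j}},\qquad x_t=\frac{n_t}{m_j},\qquad u_t=f_t^--f_t^+.$$

We have $\|u_t\|_2^2\le dH^2$. Lemma 4.1(a) gives $\|v_t\|_2^2\le4^jx_t$ and $\langle v_t,u_t\rangle\ge\sqrt{x_t}/2$.

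When $t$ was opened, all scale-$j$ duels of earlier $j$-epochs were closed, and both $f_t^\pm$ satisfied (4.1). By the triangle inequality, the sum of $\langle \mathsf z_{t'},u_t\rangle^2/(n_{t'}+\nu_j)$ over those duels is at most $\gamma_j^2m_j/2$. Long duels have $n_{t'}+\nu_j\le2n_{t'}$, so

$$\sum_{\text{long }t'\text{ in earlier }j\text{-epochs}}\langle v_{t'},u_t\rangle^2\le1.\tag{A.1}$$

Apply Lemma A.1 with the $j$-epochs as groups. It shows that closed long duels hold at most $dL_jm_j$ samples.

A $j$-epoch ended by step 5 for scale $j$ has $m_j$ samples. At most $S\nu_j\le m_j/2$ of them are in short duels. So there are at most $2dL_j$ such epochs. At most $d$ others are ended by step 6, and one may be unfinished. The total is at most $4dL_j$. ∎

### A.3 Proof of Lemma 4.3

Put $\sigma^2=2H^3$ and $X_t=\mathsf y_t+\langle \mathsf z_t,\Delta\rangle$. By Lemma 4.1(b), $\exp(\lambda X_t-\lambda^2\sigma^2n_t/2)$ is a supermartingale for every $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/(\sigma^2\nu_j))$ gives

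$$\Big(1+\frac{n_t}{\nu_j}\Big)^{-1/2}\exp\bigg(\frac{X_t^2}{2\sigma^2(n_t+\nu_j)}\bigg).$$

Each episode changes at most one such factor, and which one is known before the coin toss. A newly opened duel has factor $1$. So the product over the duels of scale $j$ is a nonnegative supermartingale starting at $1$.

By Ville's inequality, with probability at least $1-1/(2^jK)$ the product never exceeds $2^jK$. On that event, at all times,

$$\sum_t\frac{X_t^2}{n_t+\nu_j}\le\sigma^2\Big(2\ln(2^jK)+4SdL_j\ln(1+Sd)\Big)\le\frac{\gamma_j^2m_j}8.$$

Here we used Lemma 4.2 and $n_t\le m_j$. A union bound over $j$ finishes the proof. ∎

### A.4 Proof of Lemma 4.4

In a valid episode, $\Delta\in\mathcal V$ and every played action is admissible. This gives the first claim.

Validity and $w_k$ are fixed at the start of episode $k$. The label $s_{k,h}$ is independent of the marks at levels $h,\dots,H$. Level $h$ is the last marked level with probability $H^{-1}(1-1/H)^{H-h}\ge1/(eH)$. When it is, and $w_k(s_{k,h})>0$, the duel at $s_{k,h}$ receives the episode's sample. Summing over $k$ and $h$ gives the second claim. ∎

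### A.5 Proof of Proposition 4.5

Valid episodes form an initial segment of the run, and we consider only that segment. Let $D=|Z_g|$, and let $P$ project onto the coordinates in $Z_g$.

In a narrow duel at $s$, the actions $a^+$ and $a^-$ are distinct and admissible, so both have true gap less than $g$. Hence $(s,a^\pm)\in Z_g$. In particular there are no narrow duels if $D=0$, so assume $D\ge1$.

By Lemma 4.2, short duels of scale $j$ hold at most $4SdL_j\nu_j=4L_jm_j$ samples. The last $j$-epoch of the segment holds at most $m_j$. It remains to count the samples of the long narrow duels in earlier epochs.

For such a duel $t$, let $W(t)$ be the sum of $W_k$ over the episodes that gave it a sample. Call $t$ *clean* if

$$W(t)\le\frac{\gamma_jn_t}{\sqrt{DL_j}}.$$

The duels that are not clean hold at most $\sqrt{DL_j}\,W^{(j)}/\gamma_j$ samples.

Let $t'$ and $t$ be clean, with $t'$ in an earlier $j$-epoch. Suppose that $(s,a)\notin Z_g$ is played in an episode $k$ that gave a sample to $t'$. We claim that

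$$|u_t(s,a)|\le\mathrm{clip}[w_k(s)\,|\,g].\tag{A.2}$$

Both $f_t^\pm$ belong to the version space of episode $k$, and $a$ was admissible then. So $|u_t(s,a)|\le w_k(s)$. If $w_k(s)<g$, every action admissible at $s$ in episode $k$ has true gap less than $g$. Since $(s,a)\notin Z_g$, the action $a$ is then the only admissible one. Every table in that version space therefore vanishes at $(s,a)$, and $u_t(s,a)=0$. This proves (A.2).

By (A.2) and cleanness,

$$|\langle v_{t'}-Pv_{t'},u_t\rangle|\le\frac{W(t')}{\gamma_j\sqrt{n_{t'}m_j}}\le\sqrt{\frac{x_{t'}}{DL_j}}.$$

Let $T_i$ be the sum of $x_t$ over the clean duels in the first $i$ epochs. For a clean $t$ in epoch $i$, combining the last display with (A.1) gives

$$\sum_{\text{clean }t'\text{ in earlier epochs}}\langle Pv_{t'},u_t\rangle^2\le2+\frac{2T_{i-1}}{DL_j}.$$

Also $\langle Pv_t,u_t\rangle\ge\sqrt{x_t}/2$, by Lemma 4.1(a). So if $T_{i-1}\le DL_j$, Lemma A.1 applies in dimension $D$ to the pairs $(Pv_t,Pu_t)$ of the first $i$ epochs, and gives $T_i\le DL_j$.

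By induction, clean duels hold at most $DL_jm_j$ samples. Finally, $DL_j+4L_j+1\le6DL_j$. ∎

### A.6 Proof of Theorem 1.1

The conditional expected regret of any episode is at most $H$. By Lemma 4.3, invalid episodes therefore contribute at most $H$ in total.

Let $W=\sum_{k\text{ valid}}W_k$. Note that $\gamma_jm_j=\widetilde O(H^3\iota/\gamma_j)$. For every $0<g\le H$, Lemmas 4.4 and 4.2 give

$$\mathbb EW\le eH\sum_{j:\,2\gamma_j\ge g}2\gamma_j\cdot4dL_jm_j=\widetilde O\big(H^4d\,\iota/g\big),\tag{A.3}$$

where the hidden factors are powers of $\log(dH/g)$.

*First bound.* Every gap is either $0$ or at least $\Delta_{\min}$. In a valid episode, the gap of each step is therefore at most $\mathrm{clip}[w_k(s_{k,h})|\Delta_{\min}]$. Apply (A.3) with $g=\Delta_{\min}$.

*Second bound.* Steps of width at least $g$ contribute at most $\mathbb EW$. For the other steps, apply Lemma 4.4 with $\chi(w)=w\,\mathbb I[\Delta_{\min}\le w<g]$, and then Proposition 4.5. They contribute at most

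$$eH\sum_{j:\,2\gamma_j\ge\Delta_{\min}}\Big(12|Z_g|L_j\gamma_jm_j+2\sqrt{|Z_g|L_j}\;\mathbb EW^{(j)}\Big).$$

Now use $\sum_jW^{(j)}\le W$ and (A.3).

*Third bound.* Valid episodes contribute at most $gHK+\mathbb EW$. Take $g=\sqrt{H^3d\iota/K}$ if this is at most $H$. Otherwise the trivial bound $HK$ suffices. ∎

## Appendix B. Regret Analysis for Linear Gaps

**Theorem B.1.** *Let the set of labels be arbitrary. Suppose Assumption 3.1 holds with $\Delta(s,a)=\langle\theta^*,\psi(s,a)\rangle$. Here $\psi$ is a known map into the unit ball of $\mathbb R^d$, and $\|\theta^*\|_2\le B$ for a known $B\ge1$. If all positive gaps are at least $\Delta_{\min}\in(0,H]$, then some algorithm has regret at most $d^6H^4\,\mathrm{polylog}(dBHK)/\Delta_{\min}$.*

*Proof.* Let $\mathcal F$ be the compact set of $\theta$ with $\|\theta\|_2\le B$ whose table $\langle\theta,\psi\rangle$ has entries in $[0,H]$ and minimum zero at every label. Use only the scales $j\le J=\lceil\log_22K\rceil$. Set

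$$L=42\ln(1+168\cdot4^JB^2),\qquad m_j=\bigg\lceil\frac{16H^3}{\gamma_j^2}\Big(2\ln(2^jK)+3d^3LJ\ln(1+2d^2)\Big)\bigg\rceil,\qquad\nu_j=\frac{m_j}{2d^2}.$$

All scales now share their epochs. When some scale $j$ has collected $m_j$ samples in the current epoch, all duels close and $\mathcal V$ is updated by (4.1).

At the start of an epoch, choose a barycentric spanner $\theta_1,\dots,\theta_d\in\mathcal V$ (Awerbuch and Kleinberg, 2008). Thus every element of $\mathcal V$ is a linear combination of these vectors with coefficients in $[-1,1]$. Let $\pi_i$ be greedy for $\theta_i$, and define

$$w(s)=\max_{i,l}\langle\theta_l,\psi(s,\pi_i(s))\rangle.$$

If $\theta^*\in\mathcal V$, then $\Delta(s,\pi_i(s))\le d\,w(s)$ for all $i$.

Open one duel for each triple $(i,l,j)$, with $(f^+,\pi^+)=(\theta_i,\pi_i)$ and $(f^-,\pi^-)=(\theta_l,\pi_l)$. A label with $w(s)>\gamma_J$ uses the duel given by its maximizing pair and the scale of $w(s)$, with $a^\pm=\pi^\pm(s)$. Run steps 2–4 of Algorithm 1, starting from $\pi_1$ and replacing $\mathbf e_{s,a}$ by $\psi(s,a)$.

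The proof of Lemma 4.1 gives $\|z\|_2\le H$, $\langle z,\theta_l-\theta_i\rangle\ge\gamma_j/2$, and the same noise bound. In an epoch ended by scale $j$, short duels of that scale hold at most $d^2\nu_j=m_j/2$ samples. So the argument of Appendix A.2, with $R=2B$, shows that each scale ends at most $2dL$ epochs.

There are therefore at most $3dLJ$ epochs, and at most $3d^3LJ$ duels of each scale. By the choice of $m_j$, the argument of Appendix A.3 keeps $\theta^*\in\mathcal V$ with probability at least $1-1/K$.

In a valid episode, a step has positive gap only if $w(s)\ge\Delta_{\min}/d$. The marking argument of Appendix A.4 now gives

$$\mathrm{Regret}_K\le H+dHK\gamma_J+d\cdot eH\sum_{j\le J:\ 2\gamma_j\ge\Delta_{\min}/d}2\gamma_j\cdot3dLJ\,m_j.$$

This is the stated bound. ∎

## Appendix C. The Sum of Inverse Gaps Is Not Attainable: Proof of Theorem 5.1

Fees and bonuses already accrued shift all action values at a state equally. We may therefore compute gaps as if they were paid immediately. Below, "value" means the optimal expected sum of future bonuses minus future fees.

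**Step 1: the base instance.** In $M_0$ every value is $0$, and the gap of an action is its fee. So Assumption 3.1 holds and action $0$ is uniquely optimal. We have $\Delta_{\min}=\zeta$ and $|Z_g|=D$. Hence

$$\sum_{\Delta(s,a)>0}\frac1{\Delta(s,a)}\le\frac{|Z_g|}{\Delta_{\min}}+\frac{SA}g\le\frac{97N}g.\tag{C.1}$$

**Step 2: each $M_\theta$ satisfies Assumption 3.1.** In the sink, the value is $0$ and the gaps are the fees.

In the maze, the label determines all remaining maze transitions, fees and bonuses, and so it determines the gaps. The second part of the maze starts with value $(n+1)g$ if $u'=u$, and $0$ otherwise. At the maze entrance, playing $u$ is thus worth

$$-g|u|+g\big(|u|+F(u)\big)=gF(u),$$

and every other word is worth at most $0$. So the entrance has value $gF(u)$.

We now show by backward induction that a phase with test $Y$ starts with value $2\varepsilon Y(u)$. Bonus 3 supplies the base case. All tests below are evaluated at $u$.

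At a merge label $(Y,Z)$, action $0$ is worth $0$ and every other action is worth $\varepsilon(Y+Z-1)$. These depend only on the label. Since $Y,Z\in\{0,1\}$, the value is

$$\varepsilon\max(0,\,Y+Z-1)=\varepsilon YZ.\tag{C.2}$$

By (5.1), the value of having guessed $a$, including bonus 2, is

$$\tfrac14\varepsilon Y\,\mathbb EZ_a+pgF(u)+2\varepsilon Y\,\mathrm{ex}(a,u)\,\mathbb I\big[r(a,u)>\tfrac1{16}\big]=2\varepsilon Y\,r(a,u).$$

This is additive over positions. So, up to a term that does not depend on $b$, playing $b$ at $(Y,i)$ is worth

$$Y\,\mathbb I[b=u_i]\big(2\varepsilon/n+\mathrm{fee}(b)\big)-\mathrm{fee}(b).$$

The gaps therefore depend only on the label. The maximum over $b$ is $2\varepsilon Y/n$, and summing over $i$ completes the induction.

At the door, entering is worth $2\varepsilon-\varepsilon$. So action $0$ has gap $\varepsilon$ in $M_\theta$, while entering has gap $\varepsilon$ in $M_0$.

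**Step 3: information per episode.** All instances have the same transitions. For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most $16/3$ times the squared difference of the means.

On a given trajectory, the means under $M_\theta$ and $M_0$ differ by the total bonus. This is zero unless the agent enters the door. Otherwise it is at most

$$n^2\zeta+2n\varepsilon\,\mathbb I[E_2]+2\varepsilon\,\mathbb I[E_3]+(3n+1)g\,\mathbb I[E_4].$$

Here $E_2$ is the event that some guess has $r(a,u)>1/16$, $E_3$ that the $n$-th merge is reached, and $E_4$ that the maze is completed with $\theta$.

Run the algorithm on $M_0$, and draw $\theta$ uniformly and independently. Conditionally on the past and on entering the door,

$$\Pr(E_2)\le ne^{-n/512},\qquad\Pr(E_3)\le4^{-n},\qquad\Pr(E_4)\le np/N.$$

The first bound is Hoeffding's inequality, since $r(a,u)$ has mean $1/32$.

We have $\zeta^2=\varepsilon^2e^{-n/512}$. So the average divergence per entering episode is at most

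$$O(n^4)\Big(\varepsilon^2e^{-n/512}+\frac{g^2p}N\Big)=O(n^4)\,\frac{\varepsilon g}N\Big(De^{-n/1024}+2\eta\Big)\le\frac{\varepsilon g}N\,e^{-c_1n},$$

for an absolute constant $c_1>0$ and all large $n$.

Let $T$ be the number of entering episodes. Let $\mathrm{KL}_\theta$ be the divergence of the law of the $K$-episode run under $M_0$ from its law under $M_\theta$. The chain rule gives

$$\frac1N\sum_\theta\mathrm{KL}_\theta\le\frac{\varepsilon g}N\,e^{-c_1n}\,\mathbb E_{M_0}T\le\frac gN\,e^{-c_1n}\,\mathrm{Regret}_K(M_0).\tag{C.3}$$

**Step 4: consistency.** Apply the Bretagnolle–Huber inequality, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$, to the event $E=\{T\ge K/2\}$. It gives

$$\mathrm{Regret}_K(M_0)+\mathrm{Regret}_K(M_\theta)\ge\frac{\varepsilon K}4\,e^{-\mathrm{KL}_\theta}.$$

Consistency then forces $\mathrm{KL}_\theta\ge(1-o(1))\ln K$ for each of the finitely many $\theta$. By (C.3),

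$$\liminf_{K\to\infty}\frac{\mathrm{Regret}_K(M_0)}{\ln K}\ge\frac Ng\,e^{c_1n}.$$

Since $\ln S=\Theta(n)$, comparing with (C.1) proves the theorem. ∎

## Appendix D. Computational Lower Bound: Proof of Theorem 1.4

We use the following form of the PCP theorem (Feige, 1998). Consider formulas with three distinct variables in each clause and each variable in exactly five clauses. For some constant $\rho_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\rho_0$ fraction of the clauses.

Fix such a formula on $n$ variables, with $n$ large. Call an assignment *good* if it violates less than a $\rho_0$ fraction of the clauses, and *bad* otherwise.

**Tests from violated clauses.** Each clause shares a variable with at most $12$ others. For a bad assignment $a$, a greedy search therefore finds $t=\lceil\rho_0n/8\rceil$ violated clauses on disjoint variables.

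A satisfying assignment $u$ agrees with $a$ on at most two variables of each of these clauses. The number of agreements there is thus the sum of two tests, "at least one agreement" and "at least two agreements". Each remaining variable gives one test, $\mathbb I[u_i=a_i]$. Let $Z_a$ be uniform among these $n-t$ tests. For every satisfying $u$,

$$r(a,u)=\rho\,\mathbb EZ_a(u),\qquad\rho:=1-t/n\in[2/3,\ 1-\rho_0/8].\tag{D.1}$$

Fix a constant $\kappa$ with $(1-\rho_0/8)^\kappa\le1/8$, and let $\varepsilon=1/(8n)$.

**The instance.** Suppose the formula has a satisfying assignment $u$. The actions are $\{0,1\}$, the state is the history, and the reward is formed from fees and bonuses as in Section 5. There are $n$ phases. The episode starts in the first, with $Y\equiv1$.

A phase with test $Y$ has rounds $m=0,\dots,\kappa-1$. In round $m$ the agent plays an assignment $a$ at the labels $(m,Y,Z_1,\dots,Z_m,i)$, for $i=1,\dots,n$. Define the *stake* of the round as

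$$\sigma_m=2\varepsilon\rho^m\,(YZ_1\cdots Z_m)(u).$$

- If $a$ is good, the agent earns the bonus $\sigma_m\,r(a,u)$ and moves to the sink.
- If $a$ is bad, $Z_{m+1}$ is drawn with the law of $Z_a$.

After $\kappa$ bad guesses, the agent moves with probability $2\rho^\kappa\le1/4$ to the merge label $(Y,Z)$, where $Z=Z_1\cdots Z_\kappa$. Otherwise it moves to the sink. Merge labels, their fee $\varepsilon$, and bonus 3 are as in Section 5. There are no other fees or bonuses.

**Labels determine gaps.** We show by backward induction that round $m$ starts with value $\sigma_m$. By (C.2), a merge label has value $\varepsilon YZ$. So the value just after the $\kappa$-th test is drawn is $\sigma_\kappa$.

The value of having guessed $a$ in round $m$ is $\sigma_mr(a,u)$. This holds by definition if $a$ is good, and by (D.1) if $a$ is bad. Hence action $b$ at position $i$ has gap $\sigma_m\mathbb I[b\ne u_i]/n$, which depends only on the label. The round therefore starts with value $\sigma_m$.

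So Assumption 3.1 holds, and the optimal return is $1/2+2\varepsilon$. Each label names at most $2\kappa$ basic tests. Thus $S=n^{O(1)}$, $H=O(n^2)$ and $\Delta_{\min}=\Omega(n^{-2})$.

**The reduction.** Labels, transitions and fees can be generated in polynomial time without knowing $u$. We can therefore simulate the instance exactly until the agent first makes a good guess or reaches an $n$-th merge.

Suppose an algorithm as in the theorem exists. Choose $K=n^{O(1)}$ so that its regret bound is at most $\varepsilon K/2$. Simulate it for $K$ episodes with all bonuses set to zero, cutting it off at its polynomial time bound. Accept if it ever makes a good guess. If every assignment is bad, we never accept.

Now suppose the formula is satisfiable, and consider the true instance. The reward mean on any trajectory is at most $1/2+2\varepsilon$. It is at most $1/2$ if no bonus is earned. So the probability that no bonus is earned in $K$ episodes is at most $(\varepsilon K/2)/(2\varepsilon K)=1/4$.

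The probability of ever reaching an $n$-th merge is at most $K4^{-n}\le1/4$. Hence, with probability at least $1/2$, a good guess occurs while the simulation is still exact, and we accept. This gives $\mathrm{NP}=\mathrm{RP}$. ∎
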